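# A Closed-Form Schedule for Malleable Batch Tasks, Maintained in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster that accepts batch work must revise its plan whenever a task is submitted or withdrawn. We consider $n$ malleable tasks on $C$ identical machines. Each task is available from the first time slot and has a workload, a deadline and a parallelism bound. Wu and Loiseau characterized the feasible task sets and scheduled them in $O(n^2)$ time when deadlines and parallelism bounds are bounded by constants. We drop that assumption and give a feasible schedule in closed form. It can be maintained implicitly, with no extra machines, in $O(\log^2 n)$ worst-case time per insertion or deletion. Feasibility is then decided in $O(\log n)$ time, and the allocation of any task in any slot is returned in $O(\log^3 n)$ time. We also construct an explicit schedule in $O(n\log L)$ time, where $L$ is the number of distinct deadlines. This bound is tight for testing feasibility with real workloads in algebraic computation trees. Finally, if even one task may be released later, polylogarithmic updates and feasibility tests would imply a near-linear algorithm for $(\min,+)$-convolution.

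## 1 Introduction

A malleable task may use a different number of machines in every time slot, up to its parallelism bound, and its total workload does not depend on this choice. The model is a standard description of batch processing with deadlines in the cloud [1]–[4]. Admission control, capacity planning and welfare maximization all lead to the same question: can a given set of tasks meet its deadlines, and by which schedule?

The main theorem of Wu and Loiseau [1] answers this question. A set is feasible exactly when it satisfies a *boundary condition*. Their algorithm LDF then produces a schedule in an *optimal resource utilization state*, in which as much work as possible is done late. Their analysis gives the running time $O(ndD\max\{d,n\})$, where $d$ and $D$ are the largest deadline and workload. This is $O(n^2)$ when deadlines and parallelism bounds are constants.

LDF, like the classical algorithms for sequential tasks, makes each decision on the basis of the earlier ones. After a change to the task set, it has to be run again. Moreover, two updates can force a constant fraction of all tasks to move, so no explicitly stored schedule can be repaired in sublinear time. We show that there is nevertheless a schedule whose entries can be computed independently of one another, from data that are cheap to update.

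### 1.1 Our Results

Unless stated otherwise, all tasks are available from slot 1. Deadlines, workloads, parallelism bounds and $C$ are arbitrary positive integers, and arithmetic operations have unit cost.

**Core result** (Section 3). We strengthen the theorem of [1] in three ways.

1. We give a closed-form schedule that is feasible and attains the optimal utilization state whenever the boundary condition holds.
2. We maintain this schedule implicitly under insertions and deletions, deterministically, in $O(\log^2 n)$ worst-case time per update. The minimum number of machines is available in $O(\log n)$ time. For any sufficient $C$, supplied with the query, the allocation of a task in a slot is available in $O(\log^3 n)$ time.
3. We construct a second, explicit schedule of size $O(n)$ in $O(n\log L)$ time. Each task in it gives up at most one machine before it finishes. Under the assumptions of [1], the time is $O(n)$.

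Section 3.5 gives the corresponding limits. Algebraic computation trees need depth $\Omega(n\log L)$ to test the boundary condition on real workloads. With one additional task that is released later, dynamic feasibility testing can be used to compute $(\min,+)$-convolutions with logarithmically many operations per entry.

**Applications** (Sections 4 and 5). We obtain:

- the guarantee $\frac{s-1}{s}$ of [1] for social welfare in $O(n\log^2 n)$ time, where $s$ is the slackness and parallelism bounds are at most $C$;
- exact machine minimization in $O(n\log L)$ time, or $O(\log^2 n)$ time per update;
- exact minimization of the maximum weighted completion time, for integer weights, in polynomial time.

**Technical Difference.** We start with every task running as late as possible and match excess work to earlier idle capacity, as one matches parentheses. The difficulty is to decide *whose* work moves. Independent choices could remove the same unit twice or exceed a parallelism bound. A two-case formula (Definition 2) excludes both conflicts with no coordination between the moves. It also has a monotonicity property that lets us count the moves of a task by binary search.

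### 1.2 Related Works

For sequential tasks, the feasibility condition goes back to Horn [5], and the surplus function used below appears in Dertouzos and Mok [6]. Sahni [7] schedules such tasks in $O(n\log n)$ time with at most one preemption each; see also [8, Section 10.2.1]. For malleable tasks in continuous time, Beaumont et al. [9] give an $O(n\log n)$ water-filling algorithm and schedules with $O(n)$ preemptions. Guo and Shen [3] obtain the condition of [1] by linear programming. Thus neither the condition nor near-linear static time is new in itself.

Our explicit algorithm combines Sahni's method with an idea of Shachnai and Tamir [10] for makespan, namely to allot a task one machine more than its parallelism bound. What we add there is an integral schedule for individual deadlines in $O(n\log L)$ time.

In the dynamic setting, Andersson and Ekelin [11] use an augmented search tree for exact admission control on one machine. Bender et al. [12] maintain explicit multiprocessor schedules of unit tasks with time windows, assuming a constant factor of spare capacity. We know of no earlier sublinear update bound for maintaining an exact schedule in our model, even when all parallelism bounds are 1 and $C$ is arbitrary.

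Transferring units out of an extreme configuration is the idea of Ryser's proof of the Gale–Ryser theorem [13]. Arikati and Maheshwari [14] perform such transfers in parallel to realize degree sequences. Our data structure uses the convex hull technique of Overmars and van Leeuwen [15] and the range trees of Willard and Lueker [16].

## 2 Model and Problem Description

Time consists of slots $1,2,\dots$, and all intervals below are intervals of integers. Task $T_i$ has a workload $D_i$, a deadline $d_i$, a parallelism bound $k_i$ and a value $v_i$, all positive integers. We assume $D_i\le k_id_i$, since otherwise $T_i$ cannot be completed at all. The distinct deadlines are $\tau_1<\dots<\tau_L=d$, and $\tau_0=0$.

A *feasible schedule* consists of integers $y_i(t)\in[0,k_i]$, equal to zero for $t>d_i$, such that
$$\sum_t y_i(t)=D_i\ \text{ for all } i,\qquad \sum_i y_i(t)\le C\ \text{ for all } t.$$
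An *explicit* schedule is a list of *blocks*. A block gives one task a fixed number of machines throughout an interval.

In the dynamic problem, tasks with distinct identifiers are inserted and deleted, and $n$ is their current number. Updates revise the plan; the clock does not advance. Between two updates, all answers for the same $C$ must describe one feasible schedule.

Comparisons, additions, subtractions, multiplications and integer divisions have unit cost. All numbers we use have $O(\log(nU))$ bits, where $U$ is the largest input number. We write $x^+=\max\{x,0\}$, and logarithms in time bounds are taken to be at least 1.

| Notation | Explanation |
|---|---|
| $F(t)$ | work that must be done in $[1,t]$ even with unlimited machines |
| $\sigma(t)$ | the surplus $Ct-F(t)$ |
| $m(x,y)$ | the minimum of $\sigma$ on $[x,y]$ |
| $W(t)$ | load of slot $t$ when all tasks run as late as possible |
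| $\theta(t,p)$ | the $p$-th thread among those with deadline at least $t$ |

## 3 Optimal Schedule

We first restate the condition of [1]. We then define the schedule, show how to maintain it, and give the explicit algorithm.

### 3.1 Optimal Resource Utilization State

Define
$$f_i(t)=\big(D_i-k_i(d_i-t)^+\big)^+,\qquad F(t)=\sum_i f_i(t),\qquad \sigma(t)=Ct-F(t),$$
and let $\mu(t)=Ct-\min_{x\ge t}\sigma(x)$.

The *boundary condition* is that $\sigma(\tau_l)\ge0$ for $l=1,\dots,L$. We have $\sigma(0)=0$, and $F$ is convex on each $[\tau_{l-1},\tau_l]$ and constant after $d$. Hence the condition is equivalent to $\sigma(t)\ge0$ for all $t\ge0$.

**Lemma 1.** *If a feasible schedule exists, the boundary condition holds. Every feasible schedule does at least $\mu(t)$ work in $[1,t]$.*

*Proof.* Task $T_i$ does at most $k_i(d_i-x)^+$ work after slot $x$. So the work done in $[1,x]$ lies between $F(x)$ and $Cx$. For $x\ge t$, at least $F(x)-C(x-t)=Ct-\sigma(x)$ of it is done in $[1,t]$. ∎

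**Definition 1.** A feasible schedule is in the *optimal utilization state* if it does exactly $\mu(t)$ work in $[1,t]$ for every $t$.

The recursion in [1] for the remaining workload can be written as $\mu^C_l=\max\{F(\tau_l),\ \mu^C_{l+1}-C(\tau_{l+1}-\tau_l)\}$, with $\mu^C_L=F(d)$. Its solution is $\mu_l^C=\mu(\tau_l)$. Thus our boundary condition is theirs, and Definition 1 extends their requirement from the deadlines to all slots.

### 3.2 Scheduling Rule

In this subsection we assume the boundary condition. Phase 1 respects all constraints except capacity, and Phase 2 removes the overload.

#### 3.2.1 Phase 1

Write $D_i=q_ik_i+\rho_i$ with $0\le\rho_i<k_i$. Split $T_i$ into $\rho_i$ *threads* of length $q_i+1$ and $k_i-\rho_i$ threads of length $q_i$, discarding those of length zero. All of them have deadline $d_i$. If no thread runs twice in a slot, the parallelism bound is respected. The threads of one task that have the same length form a *bundle*, so there are at most $2n$ bundles.

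A thread of length $\ell$ has *offset* $a=d_i-\ell\ge0$ and initially *occupies* the slots $(a,d_i]$. Let $W(t)$ be the number of threads that occupy $t$. The threads of $T_i$ do exactly $\min\{D_i,k_i(d_i-t)^+\}$ work after slot $t$. Therefore $W(t)=F(t)-F(t-1)$, that is,
$$\sigma(t)-\sigma(t-1)=C-W(t).\tag{1}$$

Order the threads by offset, then by task identifier, and arbitrarily within a bundle. Let $\theta(t,p)$ be the $p$-th thread in this order among those with deadline at least $t$.

**Lemma 2.**

*(a) The threads that occupy $t$ are $\theta(t,1),\dots,\theta(t,W(t))$.*

*(b) If $t\le t'$, $p<p'$ and $\theta(t',p')$ exists, then $\theta(t,p)$ strictly precedes $\theta(t',p')$.*

*Proof.* A thread with deadline at least $t$ occupies $t$ exactly when its offset is less than $t$. This gives (a). For (b), the thread $\theta(t',p')$ has deadline at least $t$, and so do at least $p'-1\ge p$ of its predecessors. ∎

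#### 3.2.2 Phase 2

**Definition 2.** A *move* is a triple of integers $(u,t,h)$ with $1\le u<t$ such that
$$\sigma(u-1)<h,\qquad \sigma(x)\ge h\ \text{ for } u\le x<t,\qquad \sigma(t)<h.$$
We call $t$ its *source*, $u$ its *target* and $h$ its *level*. The move is *low* if $\sigma(t)\ge\sigma(u-1)$, and *high* otherwise. Its *rank* is
$$p=\begin{cases}C+1+\sigma(u-1)-h&\text{if it is low},\\ C+1+\sigma(t-1)-h&\text{if it is high}.\end{cases}$$
The move transfers one unit of the thread $\theta(t,p)$ from slot $t$ to slot $u$. The *bracket schedule* is obtained by executing all moves simultaneously.

For example, take $C=2$ and three tasks with $(D_i,d_i,k_i)=(2,3,1)$. Then $\sigma(0),\dots,\sigma(3)$ are $0,2,1,0$. The moves are $(1,2,2)$ and $(1,3,1)$, with ranks 1 and 2. The first task moves a unit from slot 2 to slot 1, and the second moves a unit from slot 3 to slot 1.

**Lemma 3.** *Every move satisfies $W(u)<C<W(t)$. Its rank lies in $(W(u),C]$ if it is low, and in $(C,W(t)]$ if it is high. Its thread occupies $t$ and does not occupy $u$.*

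*Proof.* We have $\sigma(u-1)<h\le\sigma(u)$ and $\sigma(t)<h\le\sigma(t-1)$. With (1), these give the first two statements. In particular, $W(u)<p\le W(t)$. By Lemma 2(a), $\theta(t,p)$ occupies $t$. By Lemma 2(b), it comes after every thread that occupies $u$. ∎

The next lemma is the reason for the two cases in Definition 2.

**Lemma 4.** *Two distinct moves with the same source, or with the same target, transfer different threads.*

*Proof.* A move is determined by its level together with its source or its target. So the two moves have different levels.

Suppose they are $(u,t,h)$ and $(u',t,h')$. It suffices to show that their ranks differ. This is clear if both are high, and it follows from Lemma 3 if exactly one is high. Let both be low. If $u<u'$, then $u\le u'-1<t$, so $\sigma(u'-1)\ge h>\sigma(t)$ and the second move would be high. The case $u'<u$ is symmetric. Hence $u=u'$, and the ranks differ.

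Now suppose they are $(u,t,h)$ and $(u,t',h')$, with $h>h'$ and ranks $p,p'$. Then $t\le t'$, so by Lemma 2(b) it suffices to show $p<p'$.

- If the first move is high, then $\sigma(t)<\sigma(u-1)<h'$. Hence $t'=t$, the second move is also high, and $p'-p=h-h'>0$.
- If both are low, then again $p'-p=h-h'>0$.
- If the first is low and the second is high, then $p\le C<p'$. ∎

**Proposition 1.** *Under the boundary condition, the bracket schedule is feasible and is in the optimal utilization state.*

*Proof.* By Lemma 3, no slot is both a source and a target. By Lemmas 3 and 4, every thread keeps its length and runs at most once in each slot. Work only moves to earlier slots, so all deadlines are met.

Let $W(t)>C$. Each $h\in(\sigma(t),\sigma(t-1)]$ is the level of exactly one move with source $t$, because $\sigma(0)=0\le\sigma(t)<h$. By (1), the load of $t$ becomes $C$. If $W(u)<C$, the moves with target $u$ have distinct levels in $(\sigma(u-1),\sigma(u)]$, so there are at most $C-W(u)$ of them. Thus the schedule is feasible.

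Finally, fix $x$. There is one move with $u\le x<t$ for each level in $(\min_{x'\ge x}\sigma(x'),\ \sigma(x)]$, and there are no others. The work done in $[1,x]$ is therefore $F(x)+\sigma(x)-\min_{x'\ge x}\sigma(x')=\mu(x)$. ∎

### 3.3 Maintaining the Schedule

The number of moves can be exponential in the input length, so we count them without listing them. Let $X$ be an initial segment of the thread order that consists of whole bundles. Define:

- $R(t)$, the number of threads in $X$ with deadline at least $t$;
- $N(t)$, the number of threads in $X$ that run in slot $t$ of the bracket schedule.

The function $R$ is non-increasing, and
$$\theta(t,p)\in X\iff p\le R(t).\tag{2}$$
A bundle is the difference of two initial segments. Hence $y_i(t)$ is determined by the values $N(t)$ for at most four choices of $X$.

Write $\langle R;a,b\rangle=(\min\{R,b\}-a)^+$ for the number of integers in $(a,b]$ that are at most $R$.

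**Lemma 5 (Closed form).** *Assume the boundary condition, and let $1\le t\le d$.*

*(a) If $W(t)=C$, then $N(t)=\min\{R(t),C\}$.*

*(b) If $W(t)>C$, let $z<t$ be the largest integer with $\sigma(z)\le\sigma(t)$, and let $m=m(z+1,t-1)$. Then*
$$N(t)=\min\{R(t),W(t)\}-\big\langle R(t);\,C+\sigma(z)-m,\ C+\sigma(z)-\sigma(t)\big\rangle-\big\langle R(t);\,C,\ C+\sigma(t-1)-m\big\rangle .$$

*(c) If $W(t)<C$, let $z>t$ be the smallest integer with $\sigma(z)<\sigma(t-1)$, or $z=d+1$ if there is none. Let $P(x)=C+\sigma(t-1)-m(t,x)$. Then*
$$N(t)=\max_{t\le x<z}\min\{P(x),R(x)\}+\big\langle R(z);\,C+\sigma(z-1)-m(t,z-1),\ C+\sigma(z-1)-\sigma(t-1)\big\rangle .$$

*Proof.* Initially, $\min\{R(t),W(t)\}$ threads of $X$ occupy $t$. In case (a), no move involves $t$.

In case (b), we have $0\le z\le t-2$, since $\sigma(0)\le\sigma(t)<\sigma(t-1)$. Consider the moves with source $t$. Those with level in $(\sigma(t),m]$ have target $z+1$ and are low. Those with level in $(m,\sigma(t-1)]$ have a target $u$ with $z<u-1<t$. For these $\sigma(u-1)>\sigma(t)$, so they are high. By Definition 2, the two sets of ranks are the two intervals in the formula. Now apply (2).

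In case (c), consider the moves with target $t$. For $t\le x<z$, those with source at most $x$ have exactly the levels in $(m(t,x),\sigma(t)]$. They are low, so their ranks form the interval $(W(t),P(x)]$. Thus the low move of rank $p$ has as its source the first $x$ with $P(x)\ge p$.

Since $R$ is non-increasing, (2) shows that a rank $p>W(t)$ belongs to a low move of a thread in $X$ exactly when $p\le\min\{P(x),R(x)\}$ for some $x\in[t,z)$. If $R(t)\le W(t)$, there is no such rank and the maximum in the formula is $R(t)$, because $P(t)=W(t)$. Otherwise the maximum is $W(t)$ plus the number of such ranks. In both cases it counts the initial occupants in $X$ together with the low arrivals in $X$.

If $z\le d$, the remaining levels are $(\sigma(t-1),m(t,z-1)]$. Their moves have source $z$ and are high, and their ranks form the interval in the last term. If $z=d+1$, there are no further moves, and the last term vanishes because $R(z)=0$. ∎

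The formula uses $\sigma$ only through values, range minima and level crossings. These can be maintained for all $C$ at once.

**Lemma 6.** *There is a deterministic structure with $O(n\log n)$ space and $O(\log^2n)$ worst-case update time that returns $C^*=\lceil\max_{t\ge1}F(t)/t\rceil$ in $O(\log n)$ time. For any given $C$, it returns each of the following in $O(\log^2 n)$ time:*

- *a value $\sigma(x)$ or $m(x,y)$;*
- *for given $x$ and $h\le\sigma(x)$, the nearest integer to the left, or to the right, of $x$ at which $\sigma<h$, if there is one.*

*Proof.* See the Appendix. ∎

**Proposition 2.** *With $O(n\log n)$ space and $O(\log^2 n)$ worst-case time per update, any entry $y_i(t)$ of the bracket schedule, for any $C\ge C^*$, can be computed in $O(\log^3 n)$ time.*

*Proof.* Represent each bundle by a point weighted by its number of threads. The first coordinate is the pair (offset, identifier), and the second is the deadline. Then $R(t)$ is the total weight in an orthogonal range. Range trees support such sums, insertions and deletions in $O(\log^2n)$ worst-case time and $O(n\log n)$ space [16]. We also keep the structure of Lemma 6 and an order-statistics tree of the deadlines.

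Apart from the maximum in case (c), Lemma 5 needs $O(1)$ queries to these structures. In that maximum, $P$ is non-decreasing, and $R(x)=R(x+1)$ unless $x$ is a deadline. So it suffices to consider $z-1$ and the deadlines in $[t,z)$. As $P-R$ is non-decreasing, the best candidate is the last one with $P\le R$ or the first one with $P>R$. Binary search finds both with $O(\log n)$ queries. ∎

### 3.4 An Explicit Schedule

When the whole schedule is wanted at once, we use the following algorithm, called **Window**. It treats the tasks in non-decreasing order of deadline. Every machine is kept busy in an initial interval $[1,r]$ and free afterwards, and we call $r$ its *load*.

For a task with workload $D$, bound $k$ and deadline $\tau$, number the machines so that $r_1\le\dots\le r_C\le\tau$. Add fictitious machines with $r_l=\tau$ for all $l>C$. Let
$$S(j)=\sum_{l=j}^{j+k-1}(\tau-r_l),$$
which is non-increasing in $j$ and eventually zero. Then proceed as follows.

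1. If $S(1)<D$, report infeasibility.
2. Let $j$ be the largest index with $S(j)\ge D$, and let $e=D-S(j+1)$.
3. Give the task the slots $(r_l,\tau]$ on machines $l=j+1,\dots,j+k$, and the slots $(r_j,r_j+e]$ on machine $j$.

We have $0<e\le S(j)-S(j+1)=r_{j+k}-r_j$. So the task leaves machine $j$ before it starts on machine $j+k$, and its parallelism bound is respected. Every machine it uses, except possibly $j$, stays with it until it finishes.

**Lemma 7.** *Under the boundary condition, Window schedules every task.*

*Proof.* Let $G(t)=\sum_{l\le C}(t-r_l)^+$ be the free capacity in $[1,t]$, and let $\widehat F$ be the sum of $f_i$ over the unscheduled tasks. We show that $\widehat F\le G$ throughout. Initially this is the boundary condition.

For the current task, the invariant at $t=r_k$ gives
$$D-k(\tau-r_k)\le G(r_k)=S(1)-k(\tau-r_k).$$
Hence step 1 does not fail.

Let $G'$ and $\widehat F'$ be the functions after step 3, and let $\varphi=G'-\widehat F'$. For $t\le r_j$, the task uses no capacity in $[1,t]$. For $t\ge r_{j+k}$, it uses exactly $D-k(\tau-t)^+$, which is its contribution to $\widehat F(t)$. In both ranges $\varphi(t)\ge0$.

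Let $\rho=r_j+e$. The function $G'$ has slope $j-1$ on $[r_j,\rho]$ and slope $j$ on $[\rho,r_{j+k}]$. All remaining deadlines are at least $\tau$, so $\widehat F'$ is convex on $[0,\tau]$. Thus $\varphi$ is concave on each of the two intervals, and it remains to show $\varphi(\rho)\ge0$.

The number $\delta=\widehat F'(\rho)-\widehat F'(\rho-1)$ is an integer. If $\delta\le j-1$, then $\varphi$ is non-decreasing on $[r_j,\rho]$, so $\varphi(\rho)\ge\varphi(r_j)\ge0$. If $\delta\ge j$, then $\varphi$ is non-increasing on $[\rho,r_{j+k}]$, so $\varphi(\rho)\ge\varphi(r_{j+k})\ge0$. ∎

**Lemma 8.** *Window can be implemented in $O(n\log L)$ time, and it outputs at most $5n$ blocks.*

*Proof.* See the Appendix. ∎

Lemma 1, Propositions 1 and 2, and Lemmas 6–8 give our main result.

**Theorem 1.** *Consider $n$ tasks, all available from slot 1, with no restriction on the size of deadlines, workloads or parallelism bounds. They are feasible on $C$ machines if and only if the boundary condition holds. Moreover:*

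1. *If they are feasible, the bracket schedule, given in closed form by Lemma 5, is feasible and is in the optimal utilization state.*
2. *A deterministic structure of size $O(n\log n)$ supports insertions and deletions in $O(\log^2n)$ worst-case time. It returns the minimum feasible number $C^*$ of machines in $O(\log n)$ time. For any $C\ge C^*$, it returns any entry $y_i(t)$ of the bracket schedule in $O(\log^3n)$ time.*
3. *In $O(n\log L)$ time, Window either correctly reports infeasibility or returns a feasible schedule with at most $5n$ blocks. In this schedule, $T_i$ uses at most $k_i+1$ different machines and gives up at most one of them before it finishes.*

**Remarks.** The two schedules serve different purposes. The bracket schedule depends only on $C$ and the current tasks, but it may have many preemptions. The schedule of Window has few preemptions, but it need not be in the optimal utilization state.

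### 3.5 Lower Bounds

An implicit representation is necessary in part 2 of Theorem 1. Take an even $n$, $C=n$, and $n$ tasks with $(D_i,d_i,k_i)=(1,2,1)$. An additional task $(n,1,n)$ forces all of them into slot 2. Replacing it by $(n,2,n/2)$ forces half of them into slot 1. Alternating between the two changes $\Omega(n)$ allocations per update.

The next bound concerns the algebraic model. It is matched by the division-free test in Section 5.1, and we do not claim it for the word RAM.

**Proposition 3.** *Let $2\le L\le n$. An algebraic computation tree that tests the boundary condition for at most $n$ tasks, with real workloads and at most $L$ deadlines, has depth $\Omega(n\log L)$.*

*Proof.* See the Appendix. ∎

Finally, we examine the assumption of a common release time. A *reservation* is a task that is released at a later slot and needs its full parallelism from then until its deadline. The $(\min,+)$-convolution of two sequences of length $N$ consists of the values $\min_{i+j=l}(a_i+b_j)$ for $0\le l<N$.

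**Proposition 4.** *Suppose that, in the presence of one fixed reservation, insertions, deletions and feasibility tests on at most $n$ tasks take amortized time $Q(n)$, starting from no other tasks. Then the $(\min,+)$-convolution of integer sequences of length $N$ with entries of magnitude at most $U$ can be computed in $O(N\log U\cdot Q(2N+4))$ time.*

*Proof.* See the Appendix. ∎

A polylogarithmic $Q$ would thus give a near-linear algorithm for a problem that Cygan et al. [17] conjectured to need essentially quadratic time. The reduction itself is unconditional.

## 4 Applications: Part I

Social welfare maximization asks for a feasible subset of largest total value. Let $s=\min_i d_i/\lceil D_i/k_i\rceil$ be the slackness. The algorithm *Greedy* scans the tasks by non-increasing $v_i'=v_i/D_i$ and accepts a task if the accepted set remains feasible. The ratio below is that of [1]; the improvement is the running time.

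**Proposition 5.** *If $k_i\le C$ for all $i$, Greedy obtains at least $\frac{s-1}{s}$ times the optimal welfare and runs in $O(n\log^2n)$ time.*

*Proof.* Each task needs one insertion, one test and at most one deletion. Window then schedules the accepted set. This gives the time bound.

Let $r=1-1/s$. For a set $A$, write $F_A=\sum_{i\in A}f_i$ and $D(A)=\sum_{i\in A}D_i$. Suppose $T_i$ is rejected when the accepted set is $A$. Then $F_A(t)+f_i(t)>Ct$ for some $t$, and $f_i(t)>0$. We claim that $x=\max\{t,d_i\}$ satisfies $F_A(x)\ge rCx$.

If $t\ge d_i$, this follows from $f_i(t)=D_i\le Cd_i/s$. If $t<d_i$, then $f_i(t)=k_i(t-d_i+D_i/k_i)\le C(t-rd_i)$, so $F_A(d_i)\ge F_A(t)>rCd_i$.

Let $A_j$ and $O_j$ be the accepted tasks and the tasks of a fixed optimal solution among the first $j$. We show $D(A_j)\ge rD(O_j)$. This is clear if none of the first $j$ tasks is rejected. Otherwise take $x$ from the claim for the rejected one with the largest deadline. Every task in $O_j\setminus A_j$ has $f_i(x)=D_i$, so
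$$D(O_j)\le Cx+D(A_j)-F_{A_j}(x).$$
Multiply by $r$ and use $rCx\le F_{A_j}(x)\le D(A_j)$ to obtain the inequality. Finally, multiply it by $v'_j-v'_{j+1}\ge0$, where $v'_{n+1}=0$, and sum over $j$. ∎

## 5 Applications: Part II

### 5.1 Machine Minimization

**Proposition 6.** *The minimum number of machines and an explicit schedule for it can be computed in $O(n\log L)$ time. The minimum can be maintained in $O(\log^2n)$ time per update.*

*Proof.* The minimum is $\max_l\lceil F(\tau_l)/\tau_l\rceil$. Sort the distinct deadlines with a search tree. Along this list, each $f_i$ is first zero, then affine, then constant, and binary search finds the three ranges. Add the coefficients of each piece to difference arrays. Prefix sums then give all $F(\tau_l)$ without division. The rest follows from Theorem 1. ∎

### 5.2 Minimizing Maximum Weighted Completion Time

Here the tasks have no deadlines, and we minimize $\max_i v_it_i$, where $t_i$ is the last slot used by $T_i$. A $(1+\epsilon)$-approximation is given in [1], building on [4]. Since our running time is independent of the deadlines, a standard binary search is exact.

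**Proposition 7.** *For positive integer weights, an optimal schedule can be found in $O(n\log n\log Z)$ time, where $Z=\max_iv_i\cdot\sum_iD_i$.*

*Proof.* The optimum is an integer in $[1,Z]$. It is at most $z$ exactly when the deadlines $d_i=\lfloor z/v_i\rfloor$ satisfy $D_i\le k_id_i$ for all $i$ and are feasible. Test each candidate with Window. ∎

## 6 Conclusion

For malleable tasks with a common release time, a feasible schedule in the optimal utilization state is given by a formula. It can be maintained and queried in polylogarithmic time, whatever the horizon and the number of machines. An explicit schedule takes $O(n\log L)$ time. We leave open whether updates can be done in $O(\log n)$ time, and whether a schedule with $O(n)$ preemptions can be maintained in polylogarithmic time.

## Appendix

**Proof of Lemma 6.** Let $B$ consist of 0, the offsets and the deadlines. For $b\in B$, let $w_b$ be the number of threads with offset $b$ minus the number with deadline $b$. Then
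$$F(x)=\sum_{b\in B}w_b(x-b)^+.$$
An update affects at most three elements of $B$.

*The structure.* Store $B$, with reference counts, in the leaves of an AVL tree. For a node $\nu$, let $F_\nu$ be the above sum restricted to its leaves. The node stores $\sum w_b$ and $\sum w_bb$ over its leaves. It also stores the upper convex hull $H_\nu$ of the points $(b,F_\nu(b))$, taken over its leaves.

A hull is a balanced tree of its vertices, each stored with the slopes of its incident edges. Adding an affine function to all ordinates preserves the upper hull, and we record such an addition by a lazy tag. Hulls are split and joined by path copying in $O(\log n)$ time, which leaves the operands intact.

Let $\nu$ have left child $\alpha$ and right child $\beta$. On the leaves of $\alpha$ we have $F_\nu=F_\alpha$. On the leaves of $\beta$, the difference $F_\nu-F_\beta$ is an affine function given by the two sums at $\alpha$. So $H_\nu$ consists of a prefix of $H_\alpha$ and a suffix of the tagged $H_\beta$, joined by their common upper tangent. This tangent of two vertically separated hulls is found in $O(\log n)$ time by simultaneous descent in their trees [15].

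Thus a node is computed from its children with $O(\log n)$ time and new memory. An update, including rotations, recomputes a set of $O(\log n)$ nodes that is closed under taking ancestors. No other node refers to the memory these nodes had allocated, so it can be freed. This proves the update and space bounds.

*Queries.* The value $F(x)$ follows from the two sums over $b\le x$. The root hull starts at $(0,0)$, so the slope of its first edge is $\max_{t\ge1}F(t)/t$. This gives $C^*$.

On the leaves of a node $\nu$, the function $\sigma$ equals an affine function minus $F_\nu$. That affine function is determined by $C$ and by the two sums over the leaves to the left of $\nu$, which we accumulate while descending. Hence the minimum of $\sigma$ over the leaves of $\nu$ is an extreme-point query on $H_\nu$ and takes $O(\log n)$ time.

Since $\sigma$ is affine between consecutive elements of $B$ and after the last one, $m(x,y)$ is attained at $x$, at $y$, or in $B\cap[x,y]$. The last set is the union of the leaf sets of $O(\log n)$ nodes.

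For a crossing to the right, scan the $O(\log n)$ nodes that cover $B\cap(x,\infty)$, and descend into the first one whose minimum is below $h$. With $O(\log n)$ minimum queries, this finds the first $b>x$ in $B$ with $\sigma(b)<h$. One division on the affine piece ending at $b$ gives the crossing. If there is no such $b$, there is no crossing, because $\sigma$ increases after $d$. The search to the left is symmetric and ends at $0\in B$. ∎

**Proof of Lemma 8.** Sorting by deadline takes $O(n\log L)$ time. We store the sorted loads as a sequence of *groups*, each consisting of consecutive machines of equal load. Different groups may have the same load.

The last group has load $\tau$ and contains all fictitious machines. Initially $\tau=0$ and it is the only group. When $\tau$ increases, we reduce it to its real machines, delete it if it has none, and append a new last group.

To serve a task, remove positions $j,\dots,j+k$ from their groups and delete the groups that become empty. Put machine $j$ in their place as a new group, called a *single*. Add the other removed real machines to the last group. The order is preserved, since $r_j<r_j+e\le r_{j+k}$.

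*Number of groups.* Let $\Phi$ be the number of groups plus the number of adjacent pairs of groups of which neither is a single. Initially $\Phi=1$, and a new deadline increases it by at most 2.

Serving a task creates no such pair, because the new single fills the gap. So $\Phi$ does not increase if some group is deleted. If none is deleted, positions $j$ and $j+k$ lie in different groups, as $r_j<r_{j+k}$. These groups are adjacent and neither is a single. The new single separates them, so $\Phi$ is unchanged. Hence there are at most $2L+1$ groups.

Keep the groups in a balanced tree with subtree counts and sums of loads, treating the last group separately. Any value $S(x)$ can then be computed in $O(\log L)$ time.

*Finding $j$.* Let $l$ be the last position with $r_l\le\tau-D/k$. From $S(j)\ge D>S(j+1)$ we get $j\le l<j+k$.

Scan left from the group of $l$ until the first position $\alpha$ of the group satisfies $S(\alpha)\ge D$. This group contains $j$. Scan right from the group of $l+1$ until the last group is reached, or the last position $\beta$ of the group satisfies $\beta>k$ and $S(\beta-k+1)<D$. This group contains $j+k$.

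Consider the positions $x$ in the first of these groups for which $x+k$ lies in the second. They form an interval containing $j$. On it, $S(x)-S(x+1)=r_{x+k}-r_x$ is a positive constant, so one division gives $j$.

*Total cost.* Every scanned group meets $[j,j+k]$, and all but at most two of the groups that meet this interval are deleted. At most $n+L$ groups are ever deleted. So there are $O(n)$ tree operations, each of cost $O(\log L)$. A task receives one block for machine $j$ and at most one for each group that meets $[j+1,j+k]$. The total is at most $3n+(n+L)\le5n$. ∎

**Proof of Proposition 3.** Let $g=\lfloor L/2\rfloor$, $q=\lfloor n/(2g)\rfloor$ and $C=N=gq\ge n/4$. For $l=1,\dots,g$, take a task with $(D,d,k)=(ql,l,q)$. Add $N$ tasks $(x_j,g+1,1)$ with $0<x_j\le g+1$. At $t=g+1-u$, the boundary condition reads
$$\sum_j(x_j-u)^+\le q\sum_{l=1}^g(l-u)^+\qquad(u=0,\dots,g).\tag{3}$$
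In particular, $x_j\le g$.

For real $0\le x\le g$, the function $\psi(x)=x+2\sum_{u=1}^g(x-u)^+$ is the linear interpolation of $x^2$ at the integers. Hence (3) implies
$$\sum_jx_j^2\le\sum_j\psi(x_j)\le q\sum_{l=1}^gl^2,$$
and equality throughout forces every $x_j$ to be an integer.

With $O(N)$ additional operations we can test the range of the $x_j$ and this equality. The resulting tree accepts a finite set. That set contains all vectors in which each of $1,\dots,g$ occurs $q$ times, and there are $N!/(q!)^g\ge(g/\mathrm e)^N$ of them.

By Ben-Or's theorem [18], a tree that decides a subset of $\mathbb R^N$ with $K$ connected components has depth at least $c_1\log K-c_2N$, for absolute constants $c_1,c_2>0$. This gives $\Omega(N\log g)$ once $g$ exceeds a constant. For smaller $g$, the bound $\Omega(N)$ holds because increasing any coordinate of one of these vectors violates (3), so all coordinates must be read. ∎

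**Proof of Proposition 4.** Negate both sequences, reverse one, add constants, and enlarge $U$ by a constant factor. It then suffices to compute $\max_{1\le i\le N-e}(a_i+b_{e+i})$ for $e=0,\dots,N-1$, where $0\le b_j\le U\le a_j\le2U$ for $1\le j\le N$. Put $a_0=b_0=0$. The required value is $b_e+z_e$, where
$$z_e=\max_{0\le i\le N-e}(a_i+b_{e+i}-b_e)\in[0,3U].$$

Let $M=8U$, $K=N+1$, $C=2K$, $H=MN$, $c_0=MK$ and $d=H+c_0$. For $1\le j\le N$, let
$$c_j=M(K-j)-(a_j-a_{j-1}),\qquad p_j=H+M(K-j)+(b_j-b_{j-1}).$$
The sequences $c_0,\dots,c_N$ and $p_1,\dots,p_N$ are positive and decreasing.

For a shift $e$ and a guess $z\in[0,3U]$, put $x=M(N-e)$ and use the following tasks:

- the reservation, which takes $K$ machines throughout $(H,d]$;
- for $j=0,\dots,N$, a task with bound 1 whose workload and deadline are both $d-c_j$;
- if $e>0$, a *blocker* with bound $K$, deadline $Me$ and workload $KMe$;
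- *long* tasks with bound 1, deadline $d$ and workloads $x+c_0-z,\ p_{e+1},\dots,p_N$.

The last list is decreasing, since $x+c_0-z\ge x+MN+5U>p_{e+1}$.

The first three kinds of tasks have forced allocations. Let $\kappa(t)$ be the number of machines they leave free. It equals 0 for $t\le Me$, equals $K$ in the next $x$ slots, and equals $|\{j:t>d-c_j\}|$ for $H<t\le d$.

By the Gale–Ryser theorem [13], the long tasks fit exactly when, for each $i=0,\dots,N-e$, their $i+1$ largest workloads sum to at most
$$\sum_t\min\{i+1,\kappa(t)\}=(i+1)x+c_0+\dots+c_i.$$
We have $p_{e+j}-x-c_j=(a_j-a_{j-1})+(b_{e+j}-b_{e+j-1})$. So this inequality telescopes to $a_i+b_{e+i}-b_e\le z$. The instance is therefore feasible exactly when $z\ge z_e$.

Changing $z$ replaces one long task, so binary search finds $z_e$ with $O(\log U)$ operations. Passing from $e$ to $e+1$ deletes one long task and replaces at most two tasks. There are never more than $2N+4$ tasks, and all numbers are polynomial in $N$ and $U$. The total is $O(N\log U)$ operations. ∎
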